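# Near-Optimal Count Sketch Sizes for Iterative Sketching in Constrained Least-Squares

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gradient Projection Iterative Sketch (GPIS) of Tang, Golbabaee and Davies has explicit guarantees for Gaussian sketches, but it is implemented with the Count Sketch. We ask whether the Count Sketch gains anything from the constraint. For arbitrary data in dimension $d$, existing guarantees require order $d^2$ rows. We show that $\tilde O(d\delta)$ rows suffice for every data matrix and every convex constraint, where $\delta$ is essentially the squared Gaussian width of the transformed tangent cone. This is optimal up to logarithmic factors. The bound relies on drawing a new sketch in each outer loop: the one-shot Classical Sketch needs $\tilde\Theta(\min\{d\delta^2,d^2\})$ rows, and the iteration with a fixed sketch needs $\Theta(d^2)$ rows even when $\delta=O(\log d)$.

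## 1. Introduction

Large regression problems often come with a convex constraint that promotes a simple solution, such as a sparse vector. Sketching methods can use this structure. With a Gaussian sketch, the number of rows is set by the Gaussian width of a tangent cone, which may be far smaller than the ambient dimension suggests (Pilanci & Wainwright, 2015; 2016). Tang et al. (2017) built the first order solvers GPIS and Acc-GPIS on this principle.

Gaussian sketches are expensive to apply, so their experiments use the Count Sketch, which has one nonzero per column. The theory of this sketch has followed two lines. The first embeds the whole range of the data matrix and ignores the constraint. The second uses the constraint but needs incoherent data.

This paper determines, up to logarithms, what the constraint alone is worth. One factor of $d$ in the usual $d^2$ bound can be replaced by the squared width, and the other cannot.

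### 1.1 Main Contributions

- **A structure-dependent guarantee for arbitrary data.** With fresh Count Sketches of $m=\tilde O(d\delta)$ rows, the outer loop converges at rate $O(\sqrt{d\delta/m})$. The result allows inexact inner loops, so it covers GPIS and Acc-GPIS (Theorem 2).

- **Three different sketch sizes.** Three uses of a sketch that have the same Gaussian guarantee separate for the Count Sketch (Theorems 1–5). The table gives worst-case row counts, with tildes hiding powers of $\log d$.

| Use of the sketch | Gaussian | Count Sketch, known | Count Sketch, here |
|---|---|---|---|
| Iterative, refreshed | $O(\delta)$ | $O(d^2)$ | $\tilde\Theta(d\delta)$ |
| Classical, constant accuracy | $O(\delta)$ | $O(d^2)$ | $\tilde\Theta(\min\{d\delta^2,d^2\})$ |
| Iterative, fixed | $O(\delta)$ | $O(d^2)$ | $\Omega(d^2)$ even for $\delta=O(\log d)$ |

- **Contraction without an embedding.** At these sizes the sketch can shrink vectors of the cone by a factor of nearly $\sqrt\delta$. We show that it only misses spikes, and that the next sketch damps spikes unusually well. The outer loop therefore contracts in a mixed $\ell_2+\ell_1$ norm.

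- **A barrier near the ambient dimension.** Even with polylogarithmically many nonzeros per column, a sparse sign sketch with $d^{0.99}$ rows has a kernel vector in a fixed cone of polylogarithmic width (Theorem 6).

### 1.2 Background

Let $A\in\mathbb R^{n\times d}$ and $y\in\mathbb R^n$, and let $\mathcal K\subset\mathbb R^d$ be closed and convex. We assume that there is a minimizer
$$x^\star\in\arg\min_{x\in\mathcal K}\{f(x):=\|y-Ax\|^2\},\qquad e:=y-Ax^\star .$$
Unmarked norms are Euclidean or spectral. We write $\mathbf 1_i$ for the $i$th basis vector, and $C,c$ for positive absolute constants.

A *Count Sketch* $S\in\mathbb R^{m\times n}$ has $i$th column $\sigma_i\mathbf 1_{h(i)}$. The signs $\sigma_i$ and buckets $h(i)\in[m]$ are independent and uniform, so $\mathbb E S^TS=I$. Clarkson & Woodruff (2013) showed that it embeds subspaces. For dimension $d$, order $d^2$ rows are sufficient (Meng & Mahoney, 2013; Nelson & Nguyen, 2013a) and necessary (Nelson & Nguyen, 2013b).

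The closest work is by Cormode & Dickens (2019), who analyse the constrained Iterative Hessian Sketch with $O(d^2)$ Count Sketch rows. Bourgain et al. (2015) obtain width-dependent bounds for sparse sketches under an additional incoherence-type condition. For general heavy-tailed designs, the width alone does not control restricted eigenvalues (Zhao, 2026; Fu et al., 2026). For unconstrained problems with Gaussian sketches, Lacotte & Pilanci (2019) found no advantage in refreshing over a well-used fixed sketch.

## 2. Gradient Projection Iterative Sketch with Count Sketches

The *Classical Sketch* (CS) minimizes $f_{\rm cs}(x)=\frac12\|S(Ax-y)\|^2$ over $\mathcal K$. It is the optional first stage of GPIS.

The *Iterative Hessian Sketch* (IHS) starts from a fixed $x^0\in\mathcal K$. In outer loop $t$ it draws an independent sketch $S^t$ and takes $x^{t+1}$ to minimize
$$f_t(x)=\tfrac12\|S^tA(x-x^t)\|^2-x^TA^T(y-Ax^t)$$
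over $\mathcal K$. GPIS replaces this minimization by $k_t$ projected gradient steps from $x^t$, and Acc-GPIS by $k_t$ accelerated steps.

We treat all three methods together by requiring only that $x^{t+1}\in\mathcal K$ and
$$f_t(x^{t+1})\le f_t(x^\star)+\tfrac12\big(\zeta+\omega\|A(x^t-x^\star)\|\big)^2 \tag{1}$$
for fixed tolerances $\zeta,\omega\ge0$. Exact IHS has $\zeta=\omega=0$. Section 4 gives inner loop lengths that ensure (1).

## 3. Convergence Analysis

### 3.1 General Theory

**Definition 1.** Let $\mathcal C\subset\mathbb R^n$ be the closed convex cone generated by $A(\mathcal K-x^\star)$. Let $Y$ be the projection of $g\sim N(0,I_n)$ onto $\mathcal C$. Set
$$\delta=\max\{1,\mathbb E\|Y\|^2\},\qquad p=\frac{d+1}{m},\qquad \Delta(x)=\sqrt{f(x)-f(x^\star)} .$$

The quantity $\mathbb E\|Y\|^2$ is the statistical dimension of $\mathcal C$. It lies between $\mathcal W^2$ and $\mathcal W^2+1$, where $\mathcal W$ is the Gaussian width used by Tang et al. (see Amelunxen et al., 2014).

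Optimality of $x^\star$ gives $\langle e,u\rangle\le0$ on $\mathcal C$. Hence, for $x\in\mathcal K$ and $u=A(x-x^\star)$,
$$\Delta(x)^2=\|u\|^2-2\langle e,u\rangle\ge\|u\|^2. \tag{2}$$

**Theorem 1 (Classical Sketch).** *Let $\hat x\in\mathcal K$ satisfy $f_{\rm cs}(\hat x)\le f_{\rm cs}(x^\star)+\zeta^2/2$. There is an event $\mathcal E$ of probability at least $1-8p\delta$ such that*
$$\mathbb E[\Delta(\hat x);\mathcal E]\le 32\,\delta\sqrt p\,\|e\|+4\sqrt\delta\,\zeta .$$

Here $\mathbb E[X;\mathcal E]$ is the expectation of $X$ times the indicator of $\mathcal E$. Applying the same argument to each outer loop gives the rate $O(\delta\sqrt{d/m})$, which requires $d\delta^2$ rows. Our main result improves this rate by a factor $\sqrt\delta$.

**Theorem 2 (Refreshed sketches).** *Let $m\ge3$ and $m\ge Cd\delta\log^4m$. Suppose that (1) holds and that*
$$\rho:=C\sqrt\delta\,\big(\sqrt{d/m}+\omega\big)\le\tfrac12 .$$
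*For every $N\ge1$ there is an event $\mathcal F$ of probability at least $1-CNd\delta\log^4(m)/m$ such that*
$$\mathbb E[\Delta(x^N);\mathcal F]\le\sqrt\delta\,\big(\rho^N\Delta(x^0)+8\zeta\big).$$

The extra factor $\sqrt\delta$ is thus paid once, rather than in every outer loop.

### 3.2 Explicit Bounds for Count Sketches

**Definition 2.** Put $M=S^TS-I$, $Q=2\,\mathbb E YY^T$ and $\|u\|_Q=\|Q^{1/2}u\|$. For $z\in\mathbb R^n$, define
$$\Gamma(z)=\sup_{u\in\mathcal C,\ \|Su\|\le1}|\langle u,Mz\rangle|,\qquad 
\|z\|_{\rm mix}=\inf_{z=a+b}\Big(\frac{\|a\|_1}{\sqrt\delta}+\|b\|\Big).$$

Note that $\|z\|/\sqrt\delta\le\|z\|_{\rm mix}\le\|z\|$. The two theorems rest on three estimates.

**Proposition 1.** *On an event $\mathcal E$ of probability at least $1-8p\delta$,*
$$\|u\|\le\|u\|_Q\le4\sqrt\delta\,\|Su\|\qquad\text{for all }u\in\mathcal C .$$

**Proposition 2.** *For fixed $z\in\mathbb R^n$, we have $\mathbb E[\Gamma(z);\mathcal E]\le4\sqrt{p\delta}\,\|z\|$. If $p\delta\le1$, then also*
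$$\mathbb E[\Gamma(z);\mathcal E]\le12\sqrt{p\delta}\,\|z\|_{\rm mix}.$$

**Proposition 3.** *Let $m\ge3$ and $m\ge Cd\delta\log^4m$. On an event $\mathcal G\subset\mathcal E$ of probability at least $1-Cd\delta\log^4(m)/m$,*
$$\|u\|_{\rm mix}\le600\,\|Su\|\qquad\text{for all }u\in\mathcal C .$$

Proposition 1 is an analogue of Gordon's escape theorem, and its proof uses only second moments of $M$. Proposition 3 says that its loss of $\sqrt\delta$ disappears in the mixed norm. Proposition 2 says that this weaker norm is all that an independent sketch needs from the previous iterate.

## 4. Implementation for GPIS and Acc-GPIS

- **Inner loop length.** Use the step size $1/L_t$, where $L_t=\|S^tA\|^2$. After $k$ steps, $f_t(x^{t+1})-f_t(x^\star)$ is at most
$$\frac{L_t\|x^t-x^\star\|^2}{2k}\ \text{ for GPIS},\qquad \frac{2L_t\|x^t-x^\star\|^2}{(k+1)^2}\ \text{ for Acc-GPIS}.$$
These are Theorems 3.1 and 4.4 of Beck & Teboulle (2009), whose constant-step proofs use only feasibility of the comparison point.

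  Suppose $\|A(x-x^\star)\|^2\ge\mu\|x-x^\star\|^2$ on $\mathcal K$. Then (1) holds with $\zeta=0$ once $k_t\ge L_t/(\mu\omega^2)$ for GPIS, or $k_t\ge2\sqrt{L_t/\mu}/\omega$ for Acc-GPIS. If instead $\mathcal K$ has diameter $R$, then (1) holds with $\omega=0$ once $k_t\ge L_tR^2/\zeta^2$ or $k_t\ge2R\sqrt{L_t}/\zeta$, respectively.

- **A sketch size independent of the accuracy.** Take $\zeta=0$, $\omega\le c/\sqrt\delta$ and $m\ge Cd\delta\log^5m$. Run blocks of $\lceil\log_2(8\sqrt\delta)\rceil$ outer loops, and keep the output of a block only if it lowers $f$. By Theorem 2 and Markov's inequality, each block halves $\Delta$ with probability at least $1/2$. Reducing $\Delta$ by a factor $\varepsilon\le1/2$ therefore takes $O(\log(2\delta)\log(1/\varepsilon))$ sketches in expectation.

## 5. Lower Bounds

In all the instances below, $A$ has orthonormal columns. The sketched programs are solved exactly, with any choice of minimizer.

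**Theorem 3 (Refreshed sketches).** *Let $2\le k\le d/2$, and fix any $m$, $N\ge1$ and $R>0$. There is an instance with $\delta\le Ck\log d$ in which every IHS program has a minimizer and*
$$\mathbb P\{\Delta(x^N)\le R\,\Delta(x^0)\}\le\frac{16m}{kd}+\frac{3N}{m}.$$

So for $C\log d\le\delta\le d$, no guarantee like Theorem 2 is possible with fewer than $cd\delta/\log d$ rows.

**Theorem 4 (Classical Sketch).** *Let $\tau\ge1$ and $20d\tau^2\le m\le d^2/100$. There is an instance with $\delta\le C\tau^2\log d$ and $e\ne0$ in which, with probability at least $3/4$,*
$$\Delta(\hat x)\ge c\,\tau^2\sqrt{d/m}\,\|e\| .$$

In this range, Theorem 1 is therefore sharp up to one logarithm.

**Theorem 5 (Fixed sketch).** *Let $20d\le m\le d^2/20$. There is an instance with $\delta\le C\log d$ in which IHS with $S^t\equiv S$ diverges geometrically with probability at least $3/4$.*

By Theorem 2, the same instance is solved with $d\,\mathrm{polylog}(d)$ rows if the sketch is refreshed.

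Tang et al. remark that their theory does not reach sketch sizes below $d$. For sparse sketches there is an obstruction that does not involve the inner loop. An *$s$-sparse sign sketch* has i.i.d. columns, each with $s$ entries $\pm1/\sqrt s$. The signs are independent and uniform, and a column uses each row with probability $s/m$.

**Theorem 6 (Sparse sketches).** *For all integers $s,j\ge1$ and $d\ge2$, there is a closed convex cone in $\mathbb R^d$ with $\delta\le C(2s+1)^{2j}\log d$ and the following property. If $m^{1+1/j}\le cd/\log d$, then with probability at least $1-1/d$ the kernel of an $m\times d$ $s$-sparse sign sketch contains a nonzero vector of the cone.*

In that event the Classical Sketch does not identify $x^\star$ even from noiseless data. The kernel vector is a relative of the tree vectors of Guruswami et al. (2021).

## 6. Conclusions

The Count Sketch benefits from the constraint for every data matrix. Its worst-case size in GPIS is the ambient dimension times the statistical dimension, up to logarithms, and refreshing is necessary for this gain.

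The exact logarithmic factors remain open. Our results concern sketch size. We do not claim a running time advantage over sketches with polylogarithmically many nonzeros per column, which embed all of $\mathrm{range}(A)$ with $\tilde O(d)$ rows (Nelson & Nguyen, 2013a).

## 7. Supplementary Materials

### 7.1 The proofs for Theorems 1 and 2

Write $u=A(x-x^\star)$ and $z^t=A(x^t-x^\star)$. Expanding the squares shows that $f_{\rm cs}(x)-f_{\rm cs}(x^\star)$ and $f_t(x)-f_t(x^\star)$ both have the form
$$\tfrac12\|Su\|^2-\langle u,Mz\rangle-\langle u,e\rangle. \tag{3}$$
In the first case $z=e$. In the second, $z=z^t$ and $S=S^t$.

Suppose that $\mathcal E$ holds and that (3) is at most $\xi^2/2$, where $\xi\ge0$. Put $\gamma=(\|Su\|^2-2\langle u,e\rangle)^{1/2}\ge\|Su\|$. Then $\gamma^2\le2\Gamma(z)\gamma+\xi^2$. Together with (2) and Proposition 1, this gives
$$\gamma\le2\Gamma(z)+\xi,\qquad\Delta(x)\le4\sqrt\delta\,\gamma. \tag{4}$$
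Taking $z=e$ and applying the first bound of Proposition 2 proves Theorem 1.

For Theorem 2, let $\mathcal F_t$ be the event that $\mathcal G$ holds for each of $S^0,\dots,S^{t-1}$. Let $\gamma_t$ be the value of $\gamma$ for $x=x^{t+1}$ and $S=S^t$. Set
$$a_0=\Delta(x^0),\qquad a_{t+1}=600\,\mathbb E[\gamma_t;\mathcal F_{t+1}].$$
Then $\mathbb E[\|z^t\|_{\rm mix};\mathcal F_t]\le a_t$, by (2) for $t=0$ and by Proposition 3 for $t\ge1$.

By (1), we may use (4) with $\xi=\zeta+\omega\sqrt\delta\,\|z^t\|_{\rm mix}$. Since $S^t$ is independent of $z^t$ and $\mathcal F_t$, Proposition 2 yields
$$a_{t+1}\le600\sqrt\delta\,(24\sqrt p+\omega)\,a_t+600\zeta\le\rho a_t+600\zeta .$$
Hence $a_N\le\rho^Na_0+1200\zeta$. By (4), $\mathbb E[\Delta(x^N);\mathcal F_N]\le4\sqrt\delta\,a_N/600$, which implies the stated bound with $\mathcal F=\mathcal F_N$. A union bound gives its probability. ∎

### 7.2 The proofs for the quantitative bounds

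Let $P$ be the orthogonal projector onto $\mathrm{range}(A)$. For fixed $a,b\in\mathbb R^n$,
$$\mathbb E\langle a,Mb\rangle^2=\frac1m\sum_{i<j}(a_ib_j+a_jb_i)^2\le\frac{\|a\|^2\|b\|^2+\langle a,b\rangle^2}{m}. \tag{5}$$
Summing over $a$ in an orthonormal basis of $\mathrm{range}(A)$ gives
$$\mathbb E\|PMb\|^2\le p\|b\|^2. \tag{6}$$

We use three published inequalities. Below, the $\epsilon_i$ are independent uniform signs.

- **Matrix Bernstein** (Tropp, 2012). Let $X_i$ be independent $r\times r$ matrices with $0\preceq X_i\preceq RI$ and $\sum\mathbb EX_i\preceq I$. For $0<t\le1$,
$$\mathbb P\Big\{\Big\|\sum(X_i-\mathbb EX_i)\Big\|>t\Big\}\le2r\exp(-3t^2/(8R)). \tag{7}$$
- **Vector Hoeffding** (Pinelis, 1994). For fixed vectors $v_i$,
$$\mathbb P\Big\{\Big\|\sum\epsilon_iv_i\Big\|^2>R\Big\}\le2\exp\Big(-\frac{R}{2\sum\|v_i\|^2}\Big). \tag{8}$$
- **Contraction** (Ledoux & Talagrand, 1991, inequality (4.20)). Let $T$ be bounded, let $\Phi$ be convex and nondecreasing, and let each $\varphi_i$ be 1-Lipschitz with $\varphi_i(0)=0$. Then
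$$\mathbb E\Phi\Big(\sup_{u\in T}\sum\epsilon_i\varphi_i(u_i)\Big)\le\mathbb E\Phi\Big(\sup_{u\in T}\sum\epsilon_iu_i\Big). \tag{9}$$

#### 7.2.1 The proof for Proposition 1

Since $g-Y$ lies in the polar cone of $\mathcal C$,
$$\langle g,u\rangle\le\langle Y,u\rangle\qquad\text{for all }u\in\mathcal C. \tag{10}$$
Therefore $\|u\|_Q^2\ge2\,\mathbb E\langle g,u\rangle_+^2=\|u\|^2$ on $\mathcal C$. Also $\operatorname{tr}Q\le2\delta$ and $Q^{1/2}=Q^{1/2}P$.

Let $X=\|PMQ^{1/2}\|_F$ and $\mathcal E=\{X\le1/2\}$. By (6), $\mathbb EX^2\le2p\delta$, so $\mathbb P(\mathcal E)\ge1-8p\delta$. On $\mathcal E$,
$$\|SQ^{1/2}\|^2\le\|Q\|+\|Q\|^{1/2}X\le3\delta .$$
Now apply $Q^{1/2}$ to the identity $u=S^TSu-MPu$. For $u\in\mathcal C$ this gives
$$\|u\|_Q\le\sqrt{3\delta}\,\|Su\|+X\|u\|\le\sqrt{3\delta}\,\|Su\|+\tfrac12\|u\|_Q .$$
Rearranging proves the claim. ∎

#### 7.2.2 The proof for Proposition 2

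On $\mathcal E$, $\Gamma$ is a seminorm and $\Gamma(z)\le4\sqrt\delta\,\|PMz\|$. The first bound follows from (6).

A single spike does better. Let $S_{-i}$ be $S$ with column $i$ set to zero. Let $\lambda$ be the diagonal entry, at position $h(i)$, of the orthogonal projector onto $\mathrm{range}(S_{-i}A)$. This projector has trace at most $d$ and is independent of $h(i)$. Hence $\mathbb E\lambda\le p$.

Take $u\in\mathcal C$ with $\|Su\|\le1$, and put $\xi=\langle u,M\mathbf 1_i\rangle=\sigma_i(S_{-i}u)_{h(i)}$. The vectors $S_{-i}u$ and $Su$ agree outside bucket $h(i)$, so
$$\xi^2\le\lambda\|S_{-i}u\|^2\le\lambda(\xi^2+1).$$
If $\lambda\le1/2$, then $|\xi|\le\sqrt{2\lambda}$. The other case has probability at most $2p$, and on $\mathcal E$ we always have $|\xi|\le\|Su\|+\|u\|\le5\sqrt\delta$. Thus, when $p\delta\le1$,
$$\mathbb E[\Gamma(\mathbf 1_i);\mathcal E]\le\sqrt{2p}+10p\sqrt\delta\le12\sqrt p .$$
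For $z=a+b$, the triangle inequality now gives $\mathbb E[\Gamma(z);\mathcal E]\le12\sqrt p\,\|a\|_1+4\sqrt{p\delta}\,\|b\|$. Take the infimum over decompositions. ∎

#### 7.2.3 The proof for Proposition 3

Put
$$\Lambda=\log m,\qquad \ell=c_0/\Lambda^3,\qquad q=d\Lambda^4/(c_0m),$$
where $c_0$ is a small absolute constant. By hypothesis we may assume that $m$ is large, $m\ge1+\delta$ and $q\le1/8$.

The first lemma controls all coordinates outside a sparse random set. Its split into heavy and light rows follows Clarkson & Woodruff (2013). The light part is a version of the incoherent subspace embedding of Bourgain et al. (2015).

**Lemma 1.** *There is a deterministic set $\mathcal H\subset[n]$ with $|\mathcal H|\le qm$ and the following property. Let $B$ be the set of indices in $\mathcal H$ that share a bucket with another index in $\mathcal H$. With probability at least $1-1/m$,*
$$\sum_{i\notin B}u_i^2\le11\big(\|Su\|^2+\|u\|^2/\delta\big)\qquad\text{for all }u\in\mathrm{range}(A).$$

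*Proof.* Let the columns of $U$ be an orthonormal basis of $\mathrm{range}(A)$, and let $a_i^T$ be its rows. For $\mathcal L\subset[n]$, put $G=\sum_{i\in\mathcal L}a_ia_i^T+I/\delta$.

Start with $\mathcal L=[n]$. While some $i\in\mathcal L$ has $a_i^TG^{-1}a_i>\ell$, move it to $\mathcal H$ and update $G$. Each move multiplies $\det G$ by at most $1-\ell$. The eigenvalues of $G$ stay in $[1/\delta,1+1/\delta]$, so
$$|\mathcal H|\le d\log(1+\delta)/\ell\le qm.$$

For the final $\mathcal L$ and $G$, define $v_i=G^{-1/2}a_i$ for $i\in\mathcal L$. Then $\|v_i\|^2\le\ell$ and $V:=\sum v_iv_i^T\preceq I$. For each bucket $b$, put
$$r_b=\sum_{i\in\mathcal L,\,h(i)=b}\sigma_iv_i,\qquad D_b=\sum_{i\in\mathcal L,\,h(i)=b}v_iv_i^T .$$
Condition on the buckets of $\mathcal H$, and let $J$ be the set of the other buckets. Then $|J|\ge7m/8$.

*The light buckets.* By (7) with $R=\ell$ and $t=1/8$, except with probability $m^{-2}$,
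$$\sum_{b\in J}D_b\succeq\tfrac78V-\tfrac18I\succeq V-\tfrac14I .$$
Also $\mathbb E\exp(\operatorname{tr}D_b/\ell)\le\exp(2d/(\ell m))\le8$. So, except with probability $8m^{-2}$, every bucket has $\operatorname{tr}D_b\le3\ell\Lambda$. Fix $h$ with both properties.

*The light signs.* The $r_b$ are now independent, with $\mathbb Er_br_b^T=D_b$ and $\mathbb E\|r_b\|^4\le3(\operatorname{tr}D_b)^2\le1$. Let $R=36\ell\Lambda^2=36c_0/\Lambda$. By (8), $\mathbb P\{\|r_b\|^2>R\}\le2m^{-6}$.

Replace $r_b$ by zero when $\|r_b\|^2>R$. By Cauchy–Schwarz, this changes the mean of any sum of the $r_br_b^T$ by at most $\sqrt2m^{-2}\le1/8$ in norm. Apply (7) with $t=1/8$ to the truncated sums over $J$ and over $[m]$. For small $c_0$, except with probability $O(m^{-2})$, no truncation occurs and
$$\sum_{b\in J}r_br_b^T\succeq V-\tfrac12I,\qquad\sum_{b\in[m]}r_br_b^T\preceq2I. \tag{11}$$

*Conclusion.* Given $u\in\mathrm{range}(A)$, put $w=G^{1/2}U^Tu$ and $X^2=\|Su\|^2+\|u\|^2/\delta$. Then $u_i=\langle v_i,w\rangle$ for $i\in\mathcal L$, and $\|w\|^2=\|u_{\mathcal L}\|^2+\|u\|^2/\delta$.

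The first part of (11) gives $\|Su\|^2\ge\|u_{\mathcal L}\|^2-\frac12\|w\|^2$. Hence $\|u_{\mathcal L}\|^2\le\|w\|^2\le2X^2$. The second part gives $\|Su_{\mathcal L}\|\le2X$, so $\|u_{\mathcal H\setminus B}\|\le\|Su_{\mathcal H}\|\le3X$. Adding the squared bounds proves the lemma. ∎

The second lemma limits how much a vector of the cone can place on a sparse random set. Define
$$\psi(t)=\min\{t^2,|t|/\sqrt\delta\},\qquad\Psi(u)=\sum_i\psi(u_i),\qquad T=\{u\in\mathcal C:\|u\|_Q\le4\sqrt\delta\}.$$

**Lemma 2.** *Let $\beta_1,\dots,\beta_n$ be independent Bernoulli variables with mean $q$. With probability at least $1-q\delta$,*
$$\sum_i\beta_i\psi(u_i)\le q\Psi(u)+48\qquad\text{for all }u\in T .$$

*Proof.* Let $Z=\sup_{T}\sum(\beta_i-q)\psi(u_i)$ and $\Phi(t)=(t-24)_+^2$. The function $\psi$ is $2/\sqrt\delta$-Lipschitz. We apply symmetrization, then (9), then Jensen's inequality with $\mathbb E|g_i|\ge2/3$. All suprema are nonnegative because $0\in T$. This gives
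$$\mathbb E\Phi(Z)\le\mathbb E\Phi\Big(2\sup_T\sum\epsilon_i\beta_i\psi(u_i)\Big)\le\mathbb E\Phi\Big(\frac6{\sqrt\delta}\sup_T\sum\beta_ig_iu_i\Big).$$

Let $\mathbb E'$ denote expectation conditional on $\beta$ and on those $g_i$ with $\beta_i=1$. Put $D=\mathbb E'Y-\mathbb EY$. By (10), for $u\in T$,
$$\sum\beta_ig_iu_i=\mathbb E'\langle g,u\rangle\le\langle\mathbb EY,u\rangle+\langle D,u\rangle\le4\sqrt\delta\,(1+\|D\|).$$
The last step uses $\langle\mathbb EY,u\rangle\le\|u\|_Q$ and $\|u\|\le\|u\|_Q$. Consequently $\mathbb E\Phi(Z)\le24^2\,\mathbb E\|D\|^2$.

Let $Y=\sum_{I\subset[n]}Y_I$ be the orthogonal Hoeffding decomposition of $Y$ in the coordinates of $g$. Then $D$ is the sum of $Y_I$ over the nonempty sets $I\subset\{i:\beta_i=1\}$. Therefore
$$\mathbb E\|D\|^2=\sum_{I\ne\emptyset}q^{|I|}\,\mathbb E\|Y_I\|^2\le q\delta .$$
Markov's inequality gives $\mathbb P\{Z>48\}\le q\delta$. ∎

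*Proof of Proposition 3.* Write $B=B_+\cup B_-$. The set $B_+$ contains the indices that collide with a smaller index of $\mathcal H$, and $B_-$ those that collide with a larger one.

Reveal the buckets of $\mathcal H$ in increasing order of index. Each index joins $B_+$ with conditional probability at most $q$. So $B_+$ can be coupled to lie inside an independent Bernoulli($q$) subset of $[n]$. The same holds for $B_-$, using the reverse order.

Except with probability $8p\delta+1/m+2q\delta$, the event $\mathcal E$ holds, as do the conclusion of Lemma 1 and the conclusion of Lemma 2 for both sets. Take $u\in\mathcal C$ with $\|Su\|\le1$. Then $u\in T$ and $\|u\|^2/\delta\le16$, so
$$\Psi(u)\le11\cdot17+2(q\Psi(u)+48).$$
Hence $\Psi(u)\le566$. Splitting the entries of $u$ at magnitude $1/\sqrt\delta$ gives
$$\|u\|_{\rm mix}\le\Psi(u)+\sqrt{\Psi(u)}\le600 .$$
Homogeneity completes the proof. ∎

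### 7.3 The proofs for the lower bounds

We use two elementary facts.

**(a)** We have $\|Y\|=\sup\{\langle g,u\rangle:u\in\mathcal C,\|u\|\le1\}$. So a cone in $\mathbb R^d$ on which $\|u\|_1\le a\|u\|$, with $a\ge1$, has $\delta\le Ca^2\log d$.

**(b)** Collisions of distinct pairs of indices are pairwise independent. By Chebyshev's inequality, the probability that none of $J$ given pairs collides is at most $m/J$. If the collision must also have equal signs, the bound is $2m/J$.

In the proofs of Theorems 3–5, $x^\star=0$.

#### 7.3.1 The proof for Theorem 3

Let $n=d-1+\nu$ with $\nu$ odd. The columns of $A$ are $\mathbf 1_1,\dots,\mathbf 1_{d-1}$ and a unit vector $w$ that is constant on the last $\nu$ rows and zero elsewhere. Since $\nu$ is odd, $Sw\ne0$.

We first claim that $\nu$ can be chosen, depending only on $d$ and $m$, so that
$$\mathbb P\{|\langle w,Mz\rangle|<\|z\|/\nu\}\le3/m\qquad\text{for every }z\in\mathrm{range}(A). \tag{12}$$
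Suppose not. Then there are unit counterexamples $z_\nu=x_\nu+a_\nu w$, with $x_\nu\in\mathbb R^{d-1}$, and along a subsequence $(x_\nu,a_\nu)\to(x,a)$. By the central limit theorem, $\langle w,Mz_\nu\rangle$ converges in law to
$$\langle G,Sx\rangle+a(\|G\|^2-1),$$
where $G\sim N(0,I_m/m)$ is independent of $Sx$. By the portmanteau theorem, this limit vanishes with probability at least $3/m$. But it is almost surely nonzero unless $a=0$ and $Sx=0$. By (5), that has probability at most $2/m$. This contradiction proves (12).

Take $y=0$ and, for a radius $r\ge d$,
$$\mathcal K=\{(b,b')\in\mathbb R_+^k\times\mathbb R^{d-1-k}:\|b'\|_1\le\|b\|_1\le r\}\times\mathbb R .$$
The free coordinate adds one to the statistical dimension, so (a) gives $\delta\le Ck\log d$. Every sketched program has a minimizer, because the first factor is compact and $Sw\neq0$. Start from $b=d\,\mathbf 1_1$, $b'=(1,\dots,1)$ and last coordinate zero.

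By (b), except with probability $16m/(kd)$, the sketch $S^0$ has equal columns $i$ and $j$ with $2\le i\le k<j\le d-1$. Put $v=\mathbf 1_i-\mathbf 1_j$. Then $S^0v=0$ and $\langle v,Mz^0\rangle=-\langle v,z^0\rangle=1$. The feasible vector $rv$ gives the value $-r$ in (3). Hence $\langle z^1,Mz^0\rangle\ge r$. Since $\|M\|\le n$,
$$\|z^1\|\ge r/(n\|z^0\|).$$

In each later loop, stationarity in the free coordinate gives $\langle S^tw,S^tz^{t+1}\rangle=\langle w,Mz^t\rangle$. By (12) and $\|S^t\|^2\le n$, we get $\|z^{t+1}\|\ge\|z^t\|/(n\nu)$, except with conditional probability $3/m$. Outside all these exceptions,
$$\Delta(x^N)\ge\frac{r}{n\|z^0\|(n\nu)^{N-1}}.$$
Only the numerator depends on $r$, so a large $r$ proves the theorem. ∎

#### 7.3.2 The proof for Theorem 4

Let $A=I_d$, with coordinates $0,\dots,d-1$. Put $k=\lceil20m/d\rceil$, so that $\tau^2\le k\le d/4$. Take
$$\mathcal K=\{(u_0,b,b')\in\mathbb R\times\mathbb R_+^k\times\mathbb R^{d-1-k}:\ \|b\|_1=\tau u_0,\ \|b'\|_1\le\tau u_0\}$$
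and $y=\tau\mathbf 1_0-\sum_{i=1}^k\mathbf 1_i$. The vector $y$ is orthogonal to $\mathcal K$. Hence $x^\star=0$, $e=y$ and $\|e\|^2\le2k$. Fact (a) gives $\delta\le C\tau^2\log d$.

By a union bound, fact (b) and (6), the following hold together with probability at least $1-0.05-0.1-0.1$:

- coordinate $0$ is alone in its bucket;
- some pair with $1\le i\le k<j$ collides;
- $\|Me\|^2\le10p\|e\|^2$.

The first condition makes the sketched objective coercive on $\mathcal K$. The vector $w=\mathbf 1_0+\tau(\mathbf 1_i-\sigma_i\sigma_j\mathbf 1_j)$ lies in $\mathcal K$ and has $Sw=S\mathbf 1_0$. Optimality of $\hat x$ over the cone $\mathcal K$ gives
$$\tau=\langle Sw,Se\rangle\le\langle Sw,S\hat x\rangle\le\|S\hat x\|,\qquad\|S\hat x\|^2=\langle S\hat x,Se\rangle=\langle\hat x,Me\rangle .$$
Thus $\|\hat x\|\ge\tau^2/\|Me\|$, and
$$\frac{\Delta(\hat x)^2}{\|e\|^2}\ge\frac{\tau^4}{40pk^2}\ge\frac{c\,\tau^4d}{m}.\qquad∎$$

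#### 7.3.3 The proof for Theorem 5

Let $A=I_d$, $y=0$ and $\mathcal K=\{(u_0,b):\|b\|_1\le4u_0\}$. By (a), $\delta\le C\log d$. Start from $z^0=(20^{-l})_{l=0}^{d-1}$.

Consider the event that coordinate $0$ is alone, some collision occurs, and the smallest colliding index $i$ has exactly one partner $j$. Given that $0,\dots,i-1$ are alone, the remaining indices are uniform on $m-i$ buckets. So a second partner has conditional probability at most $d/(m-d)$. The event therefore fails with probability at most
$$\frac dm+\frac{2m}{d(d-1)}+\frac d{m-d}<\frac14 .$$

On the event, $\|b\|_1\le4u_0\le4\|Su\|$ on $\mathcal K$, so minimizers exist. Put $\gamma_t=\|Sz^t\|$. Optimality over the cone gives
$$\langle z^{t+1},Mz^t\rangle=\gamma_{t+1}^2,\qquad\langle u,Mz^t\rangle\le\gamma_{t+1}\|Su\|\quad\text{for }u\in\mathcal K. \tag{13}$$

Let $v=\sigma_i\mathbf 1_i-\sigma_j\mathbf 1_j$. Then $Sv=0$, $Mv=-v$ and $M\mathbf 1_0=0$. Taking $u=\mathbf 1_0\pm2v$ in (13) gives $\gamma_{t+1}\ge2|\langle v,z^t\rangle|$. In particular $\gamma_1\ge1.9z_i^0$.

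The vector $Mz^0$ vanishes at coordinate $0$ and has magnitude $z_i^0$ at $j$. Its other entries have magnitude at most $z_i^0/19$. Hence
$$\gamma_1^2\le z_i^0|z_j^1|+\tfrac4{19}z_i^0\gamma_1,$$
so $|z^1_j|\ge1.5\gamma_1$. Since $|\sigma_iz_i^1+\sigma_jz_j^1|\le\gamma_1$, we get $|\langle v,z^1\rangle|\ge2\gamma_1$. Therefore $\gamma_2\ge4\gamma_1>0$.

Finally, (13) and the symmetry of $M$ give
$$\gamma_{t+1}^2=\langle z^t,Mz^{t+1}\rangle\le\gamma_t\gamma_{t+2}.$$
The ratios $\gamma_{t+1}/\gamma_t$ are thus nondecreasing, and $\|z^t\|\ge4^{t-1}\gamma_1/\|S\|$ for $t\ge1$. ∎

#### 7.3.4 The proof for Theorem 6

Let $\mathbb B_1,\mathbb B_2$ be the unit $\ell_1$ and $\ell_2$ balls of $\mathbb R^{d-1}$. Take the cone generated by
$$\{1\}\times\big((2s+1)^j\mathbb B_1+d^{-1/2}\mathbb B_2\big).$$
Its unit vectors satisfy $\langle g,u\rangle\le|g_0|+(2s+1)^j\|g\|_\infty+\|g\|/\sqrt d$. This gives the bound on $\delta$.

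Write the sketch as $[a\ \ W]$, where $a$ is its first column. Put $\kappa=m/(d-1)$ and $G=\kappa WW^T$. By (7) with $R=\kappa$, with probability at least $1-1/d$,
$$\|G-I\|\le\tfrac12m^{-1/(2j)}.$$
The diagonal entries of $G$ are then at most $2$, so each row of $W$ has at most $2s/\kappa$ nonzeros. It follows that
$$\|\kappa W^T\|_{1\to1}\le2\sqrt s,\qquad\|I-G\|_{1\to1}\le2s+1.$$

Let $x=\kappa W^TG^{-1}a$. Then $Wx=a$, so $(1,-x)$ is in the kernel. Split $x=x'+x''$ with
$$x'=\kappa W^T\sum_{l=0}^{j-1}(I-G)^la,\qquad x''=\kappa W^TG^{-1}(I-G)^ja .$$
Since $\|a\|_1=\sqrt s$ and $\|a\|=1$,
$$\|x'\|_1\le2s\sum_{l=0}^{j-1}(2s+1)^l\le(2s+1)^j,\qquad\|x''\|^2\le2\kappa\|I-G\|^{2j}\le\frac1d .$$
Thus $(1,-x)$ lies in the cone. ∎
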